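# Exact Solution Paths for Nonconvex Outlier Detection in Nonparametric Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how many sets of outliers the penalized mean shift estimator can report as its tuning parameters vary, and whether all of them can be computed. We study global minimizers under SCAD and similar bounded concave penalties. For worst-case data, the SCAD cubic smoothing spline can pass through $\exp(n^c)$ outlier sets, and finding even one is NP-hard. We show that the Gaussian errors of the model remove both obstacles, whatever the regression function and the fixed mean shifts. Suppose that the tuning parameters stay between $n^{-O(1)}$ and $n^{O(1)}$, and that the noise level and the gaps between distinct design points are at least $n^{-O(1)}$. Then the expected number of outlier sets is polynomial in $n$. Moreover, exact global minimizers for all these tuning values can be obtained at once, with a polynomial expected number of arithmetic operations. For kernel machines with a normalized kernel, in any dimension, the global solution path over thresholds in $(0,\bar\kappa]$ is piecewise linear. Its expected number of knots is $O\{n^{3/2}(1+n/\lambda)\bar\kappa/\sigma\}$, where $\lambda$ is the smoothing parameter and $\sigma$ the noise level.

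## 1 Introduction

A convenient way to detect outliers is to give every observation its own mean shift and to penalize the shifts. She and Owen (2011) argued for nonconvex penalties in linear models, and Mateos and Giannakis (2012) developed a nonparametric version. Kong, Bondell, and Shen (2018) combined a cubic smoothing spline with a LASSO or SCAD penalty (Fan and Li, 2001). Their estimator has two tuning parameters, and each pair of values produces a set of outliers. They observe that least angle regression (Efron et al., 2004) gives the whole path for the LASSO, whereas SCAD is expensive even at one point. They therefore run a local iteration on a grid.

In this paper, we ask what the nonconvex path looks like. How many outlier sets do the global minimizers visit, and can we find them all? Global minimizers may jump, and an observation may be flagged and released many times. We show that the path can be intractably long for worst-case data. It is short in expectation under the mean shift model, in which outliers carry Gaussian noise like every other observation. No sparsity, smoothness or signal strength is needed.

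Path lengths have mainly been studied for convex problems. Mairal and Yu (2012) constructed exponentially long LASSO paths, and Li and Singer (2018) obtained a polynomial bound after randomly perturbing the design matrix. For nonconvex penalties, Zhang (2010) follows a path of critical points, and Liu, Yao, and Li (2016) find global solutions by integer programming. With an $L_0$ penalty, a single problem can be solved exactly on trees (Bhathena et al., 2024) and approximately for banded matrices (Gómez, Han, and Lozano, 2024). Bounded treewidth allows an exact solution under margin and growth conditions (Bhathena et al., 2026). See also Fattahi and Gómez (2026) for a probabilistic approach to exact convexification.

Our results go beyond this work, as far as we know it, in three respects. First, they cover the global minimizers over a continuum of tuning values, including values chosen from the data. Second, the only randomness is the response noise already in the model. Third, our bounds for kernel machines need no graph structure and do not involve the dimension of the covariates.

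Our hardness result is also more specific than the known ones, which allow general design matrices (Chen et al., 2017) or general quadratic programs of treewidth two (Del Pia and Khajavirad, 2026). It holds for the univariate spline itself, and it ends with a PARTITION reduction of the kind that goes back to Sahni (1974).

The positive results belong to smoothed analysis (Spielman and Teng, 2004). Beier and Vöcking (2006) and Röglin and Teng (2009) showed that noise leaves few near-optimal solutions in discrete problems, so that approximate algorithms can be made exact. We borrow that strategy. Our main new tools are a count of near-optimal residual patterns, based on a lemma of Pajor (1985), and a bound on how far the response value at which an observation becomes an outlier can travel.

Section 2 presents the algorithm and Section 3 its theory. Section 4 treats kernel machines, Section 5 discusses limitations, and Section 6 contains the proofs.

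## 2 Methodology

The model is
$$y_i=f_0(x_i)+\gamma_{0i}+\epsilon_i,\qquad i=1,\dots,n, \tag{1}$$
and the estimator minimizes
$$\sum_{i=1}^n\{y_i-f(x_i)-\gamma_i\}^2+\sum_{i=1}^nP(\gamma_i,\kappa)+\lambda\int_0^1f''(x)^2dx. \tag{2}$$
We take $P(\gamma,\kappa)=\kappa^2P_1(|\gamma|/\kappa)$. Define
$$\rho(e)=\min_g\{(e-g)^2+P_1(|g|)\},\qquad \rho_\kappa(e)=\kappa^2\rho(e/\kappa).$$
Profiling out the shifts turns (2) into
$$F(f)=\sum_{i=1}^n\rho_\kappa\{y_i-f(x_i)\}+\lambda\int_0^1f''(x)^2dx.$$
For SCAD, scaled so that thresholding begins at $\kappa$,
$$\rho(e)=\begin{cases}e^2,&|e|\le1,\\ 2|e|-1,&1\le|e|\le2,\\ a+1-(a-|e|)^2/(a-2),&2\le|e|\le a,\\ a+1,&|e|\ge a.\end{cases}$$
The *outlier set* of $f$ is $\{i:|y_i-f(x_i)|>\kappa\}$. For SCAD it is the support of the fitted shifts.

The $B$ break points of $\rho$ divide the line into closed intervals, which we call *zones*. A *pattern* $\pi$ assigns a zone $Z_{\pi_i}$ to each observation. It is *compatible* with $f$ if $y_i-f(x_i)\in\kappa Z_{\pi_i}$ for every $i$.

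Let $t_1<\dots<t_m$ be the distinct design values, and write $v=(u_j,\theta_j)_{j\le m}$ for the values and slopes of $f$ there. Given $v$, the smallest roughness is attained by cubic Hermite interpolation, extended linearly at the ends. With $d_j=t_{j+1}-t_j$, it equals
$$J(v)=\sum_{j<m}d_j^{-1}\Big[(\theta_{j+1}-\theta_j)^2+3\{\theta_j+\theta_{j+1}-2(u_{j+1}-u_j)/d_j\}^2\Big]. \tag{3}$$
We identify $f$ with $v$.

We will show that some global minimizer has zero shifts at two observations $p,q$ with $x_p\ne x_q$. We call these *anchors*. For a given pair, subtract the line through $(x_p,y_p)$ and $(x_q,y_q)$ from the responses and from $f$, and set
$$F_{pq}(v)=f(x_p)^2+f(x_q)^2+\lambda J(v)+\sum_{i\ne p,q}\rho_\kappa\{y_i-f(x_i)\}.$$
A pattern on the other observations selects one quadratic piece of each loss. This gives a quadratic function $F_{pq,\pi}$ of $v$.

Let the tuning range be $\mathcal T=[1/M,M]^2$ for an integer $M$. Put $h=M^{-20}$, $R=C_0M^3$ and $L=C_1M^{10}$. Here $C_0$ and $C_1$ are large integers depending only on the penalty. The procedure is as follows.

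1. For each anchor pair and each $(\lambda_0,\kappa_0)\in\mathcal T\cap h\mathbb Z^2$, compute the minimum $F_{\rm grid}$ of $F_{pq}$ over $v\in h\mathbb Z^{2m}\cap[-R,R]^{2m}$. By (3), this is a shortest path problem with $m$ layers.

2. List every pattern $\pi$ for which some such grid vector satisfies
$$F_{pq}(v)\le F_{\rm grid}+2Lh,\qquad \operatorname{dist}\{y_i-f(x_i),\kappa_0Z_{\pi_i}\}\le(a+1)h\quad(i\ne p,q). \tag{4}$$
To do so, assign zones one observation at a time by depth-first search. Test each partial assignment by one shortest path computation, with the offending nodes deleted.

3. Given any $(\lambda,\kappa)\in\mathcal T$, solve $\nabla F_{pq,\pi}(v)=0$ for each listed triple $(p,q,\pi)$ whose linear system is nonsingular. Add back the anchor line, and return the solution with the smallest value of $F$.

Steps 1 and 2 are run once. Their grid serves only to find patterns, and Step 3 involves no discretization. For fixed $\lambda$, each candidate in Step 3 is an affine function of $\kappa$.

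## 3 Complexity Theory

We use the following conditions.

(A1) The errors are independent $N(0,\sigma^2)$. The design, $f_0$ and $\gamma_0$ are nonrandom.

(A2) The function $P_1$ is concave and nondecreasing on $[0,\infty)$, with $P_1(0)=0$. The loss $\rho$ has finitely many quadratic pieces, and it equals $e^2$ on the zone $[-1,1]$. For some $a\ge1$, both $P_1$ and $\rho$ are constant on $[a,\infty)$.

(A3) The design lies in $[0,1]$ and takes at least two values. If $\Delta$ is the smallest gap between distinct values, then $M\ge\max(n,1/\Delta,1/\sigma)$.

Condition (A1) allows any number of outliers, of any size and in any positions. Condition (A2) covers SCAD, the minimax concave penalty and hard thresholding. Condition (A3) allows ties in the design. Running time counts arithmetic operations and comparisons on real numbers. Throughout, $C$ denotes constants that depend only on the penalty.

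**Theorem 1.** *Assume (A1)–(A3).*

*(i) The expected number of outlier sets that arise from global minimizers of (2), as $(\lambda,\kappa)$ ranges over $\mathcal T$, is at most $M^C$.*

*(ii) For every response vector and every $(\lambda,\kappa)\in\mathcal T$, Step 3 returns a global minimizer. Steps 1 and 2 have expected running time at most $M^C$. The time for Step 3 is bounded, uniformly over $\mathcal T$, by a random variable with expectation at most $M^C$.*

The answer is always correct, and only the running time is random. Since one list serves all of $\mathcal T$, the theorem covers tuning values selected by BIC, cross validation or any other data-driven rule within that range.

The next theorem shows that the noise is essential, even when $\lambda$ has the order $n^{1/5}$ that is optimal for estimation without outliers.

**Theorem 2.** *Use SCAD with $a=3.7$. Consider rational data with $|y_i|\le3$, design points on an equally spaced grid with ties allowed, $\Delta\ge1/n$, and $n^{1/5}\le\lambda\le2n^{1/5}$.*

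*(i) There is $c>0$ such that, for infinitely many $n$, some such data set and some fixed $\lambda$ have the following property. Every selection of global minimizers produces at least $\exp(n^c)$ outlier sets as $\kappa$ ranges over $[1/2,1]$.*

*(ii) Finding the outlier set of a global minimizer at $\kappa=1$ is NP-hard.*

These examples satisfy the design and tuning restrictions of Theorem 1 with $M=n$. Adding Gaussian noise with standard deviation $1/n$ to them therefore makes the expected number of outlier sets polynomial.

## 4 Extension

Kong, Bondell, and Shen (2018) also propose a kernel machine for multidimensional covariates, and they leave its tuning open. Without a parametric component, its profiled criterion is
$$\sum_{i=1}^n\rho_\kappa\{y_i-f(x_i)\}+\lambda\|f\|_{\mathcal H}^2, \tag{5}$$
where $\mathcal H$ is the reproducing kernel Hilbert space of a kernel $\mathcal K$ on an arbitrary set. For the path in $\kappa$ we obtain a bound of low degree.

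**Theorem 3.** *Assume (A1) and (A2), and let $\mathcal K(x_i,x_i)=1$ for all $i$. Fix $\lambda,\bar\kappa>0$. There is a random set of knots in $(0,\bar\kappa]$, with expected size at most*
$$C\,n^{3/2}\Big(1+\frac n\lambda\Big)\frac{\bar\kappa}{\sigma},$$
*such that on each interval free of knots the global minimizer of (5) is unique, is affine in $\kappa$, and has a constant outlier set.*

Thus the global SCAD path is piecewise linear, like the LASSO path, although it may jump at the knots. For the Gaussian kernel the bound holds for every dimension and every bandwidth.

We can also vary $\lambda$ and the kernel. Let $\omega\in[0,1]^d$ index these choices, and let $K_\omega$ be the corresponding kernel matrix divided by $\lambda$. Write $\|\cdot\|$ for the operator norm.

**Theorem 4.** *Assume (A1) and (A2), and let $M\ge\max(n,1/\sigma)$ be an integer. Suppose that the nonrandom matrices $K_\omega$ satisfy $\|K_\omega\|\le M$ and $\|K_\omega-K_{\omega'}\|\le M|\omega-\omega'|_\infty$. Then the expected number of outlier sets of global minimizers of (5), over all $\omega\in[0,1]^d$ and $\kappa\in(0,M]$, is at most $CM^{10d+11}$.*

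## 5 Discussion

Under the stated conditions, tuning a nonconvex mean shift estimator amounts to choosing among polynomially many outlier sets in expectation. For cubic splines, the exact solutions can also be computed.

Several limitations remain. The exponent in Theorem 1 is very large, so the algorithm establishes tractability but is not practical as it stands. Theorems 3 and 4 bound the size of the path without giving an algorithm, and we do not know whether the bound in Theorem 3 is sharp. Finally, our arguments need noise on the outlying observations too. They do not cover an adversary who sets those responses exactly.

## 6 Proofs

We use three properties of the loss.

- (F1) The function $\rho_\kappa(e)-e^2$ is concave in $e$, being an infimum of affine functions.
- (F2) The map $(e,\kappa)\mapsto\rho_\kappa(e)$ is $C\bar\kappa$-Lipschitz on $\mathbb R\times(0,\bar\kappa]$.
- (F3) The centered second differences of this map in any direction $\zeta\in\mathbb R^2$ are at most $C|\zeta|^2$.

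Property (F2) holds because $\rho$ is continuous, piecewise quadratic and eventually constant. For (F3), note that $\rho_\kappa(e)$ is the infimum of $\kappa^2P_1(a)$ and of $(e-\kappa g)^2+\kappa^2P_1(|g|)$ over $|g|\le a$. These are quadratics in $(e,\kappa)$ with bounded Hessians.

### 6.1 Counting near-optimal patterns

For a positive semidefinite matrix $K$, put $\|u\|_K^2=u^TK^+u$ on the range of $K$, and $\|u\|_K^2=\infty$ elsewhere. Define
$$G_{K,\kappa}(u)=\|u\|_K^2+\sum_i\rho_\kappa(y_i-u_i).$$
Call $u$ *$\delta$-optimal* if $G_{K,\kappa}(u)\le\min G_{K,\kappa}+\delta$.

**Lemma 1.** *Let $K$ be positive definite and $y\sim N(\mu,\sigma^2I)$. Let $\mathcal N$ be the number of binary arrays $(1\{y_i-u_i>\kappa b\})_{i,b}$ produced by $\delta$-optimal $u$, where $b$ runs over the break points. Then*
$$E\mathcal N\le\exp\{nB(1+\|K\|)\sqrt\delta/\sigma\}.$$

*Proof.* A family of binary arrays *shatters* a set of coordinates if it realizes every binary vector on that set. The lemma of Pajor (1985) says that the size of the family is at most the number of sets it shatters, counting the empty set.

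Here a shattered set contains at most one break point for each observation. It therefore has the form $\{(i,b_i):i\in S\}$. Fix such a set, and put $c_i=\kappa b_i$.

If the set is shattered, then $(c_i)_{i\in S}$ lies in the convex hull of the $\delta$-optimal residual vectors $e=y-u$, restricted to $S$. Otherwise some $\beta$ would satisfy $\sum_{i\in S}\beta_i(e_i-c_i)<0$ for all of them. This fails for the vector with $e_i>c_i$ exactly when $\beta_i>0$.

Suppose the set is shattered both at $y$ and at $y'=y+Kt$, where $t$ is supported on $S$. Up to additive constants, the two criteria as functions of the residual vector are
$$\Gamma(e)=\sum_i\rho_\kappa(e_i)+e^TK^{-1}e-2y^TK^{-1}e,\qquad \Gamma'(e)=\Gamma(e)-2\sum_{i\in S}t_i(e_i-c_i).$$
Write $\Gamma_*$ and $\Gamma'_*$ for their minima. For each problem, choose a convex combination of $\delta$-optimal residual vectors whose mean on $S$ is $c$. Under either combination, $\Gamma$ and $\Gamma'$ have the same average. The combination for $y'$ thus gives $\Gamma'_*\ge\Gamma_*-\delta$.

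Let "av" denote averaging over the combination for $y$. For every $z\in\mathbb R^n$,
$$\operatorname{av}\Gamma(e-z)\ge\Gamma_*,\qquad \operatorname{av}\Gamma(e+z)\ge\Gamma'_*+2t^Tz\ge\Gamma_*-\delta+2t^Tz.$$
By (F1), the sum of the two left sides is at most $2(\Gamma_*+\delta)+2z^T(I+K^{-1})z$. Hence
$$2t^Tz-2z^T(I+K^{-1})z\le3\delta.$$
Maximizing over $z$ gives $t^TK(I+K)^{-1}t\le6\delta$, and so
$$|y'-y|^2=t^TK^2t\le6\delta(1+\|K\|)^2.$$

The shattering event therefore meets each translate of the $|S|$-dimensional space $K\mathbb R^S$ in a set of diameter at most $(1+\|K\|)\sqrt{6\delta}$. The conditional density of $y$ on such a translate is at most $(2\pi\sigma^2)^{-|S|/2}$. Since $6<2\pi$, the event has probability at most $\eta^{|S|}$, where $\eta=(1+\|K\|)\sqrt\delta/\sigma$. Summing over $S$ and the $b_i$ gives $E\mathcal N\le(1+B\eta)^n$. ∎

The next lemma allows singular matrices and rounding errors. Say that $\pi$ *nearly fits* $u$ if $\operatorname{dist}(y_i-u_i,\kappa Z_{\pi_i})\le(a+1)h$ for all $i$.

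**Lemma 2.** *Let $K$ be positive semidefinite, $y\sim N(\mu,\sigma^2I)$, $M\ge\max(1,\kappa)$ and $0<h\le1$. The expected number of patterns that nearly fit some $\delta$-optimal $u$ is at most*
$$\exp\{nB(2+\|K\|)(\delta+CnM^2h)^{1/2}/\sigma\}.$$

*Proof.* For $\nu>0$ we have
$$\|u\|^2_{K+\nu I}=\min_w\{\|u-w\|_K^2+|w|^2/\nu\}.$$
By (F2) and the inequality $w_i^2/\nu-CM|w_i|\ge-C^2M^2\nu/4$,
$$\min G_{K+\nu I,\kappa}\ge\min G_{K,\kappa}-CnM^2\nu. \tag{6}$$
If $\pi$ nearly fits $u$, choose $w$ with $|w|_\infty\le(a+2)h$ such that each $y_i-u_i-w_i$ is interior to $\kappa Z_{\pi_i}$. Then
$$G_{K+hI,\kappa}(u+w)\le G_{K,\kappa}(u)+CnMh.$$
By (6), if $u$ is $\delta$-optimal then $u+w$ is $(\delta+CnM^2h)$-optimal for $K+hI$. The binary array of $u+w$ determines $\pi$, so Lemma 1 applies. ∎

### 6.2 Proof of Theorem 1

*Anchors.* Take any $(f,\gamma)$ whose zero shifts occupy at most one design value. Choose a nonzero affine function $\ell$ that vanishes at this value, if there is one. Replacing $(f,\gamma_i)$ by $(f+t\ell,\gamma_i-t\ell(x_i))$ changes only the shift penalty in (2).

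As a function of $t$, this penalty is nonnegative, and it is concave on each closed interval cut out by the points where a new shift vanishes. It is therefore minimized at one of those points. After at most two such moves we have two anchors, and (2) has not increased. Since also $F\le F_{pq}$,
$$\inf F=\min_{p,q}\inf F_{pq}.$$

Write $v^TQv=f(x_p)^2+f(x_q)^2+\lambda J(v)$. If $v^TQv\le1$, the mean value theorem gives a point where $|f'|\le2M$. Also $\int f''^2\le M$. Hence $|f'|\le3M$ and $|f|\le4M$ everywhere. By homogeneity,
$$|v|_\infty\le4M(v^TQv)^{1/2}. \tag{7}$$
Thus $Q$ is positive definite and $F_{pq}$ attains its minimum. Since $F_{pq}(0)\le CM^3$, all its minimizers lie in $[-R,R]^{2m}$ when $C_0$ is large.

By (3) and (F2), $F_{pq}$ is $L$-Lipschitz in $(v,\lambda,\kappa)$ on $[-R,R]^{2m}\times\mathcal T$, in the supremum norm, when $C_1$ is large. None of these bounds depends on $y$.

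*The list is complete.* Let $v^*$ minimize $F_{pq}$ at $(\lambda,\kappa)$, and let $\pi$ be compatible with it. Round $(v^*,\lambda,\kappa)$ to a grid point $(v,\lambda_0,\kappa_0)$ within distance $h$. Two applications of the Lipschitz bound give $F_{pq}(v)\le F_{\rm grid}+2Lh$ at $(\lambda_0,\kappa_0)$. Rounding moves each residual by at most $h$ and each zone endpoint by at most $ah$. So (4) holds, and $\pi$ is listed.

*Step 3 is exact.* For $\xi\in\mathbb R^{2m}$, let $v_\xi$ minimize $F_{pq}(v)-\xi^Tv$, and take a compatible pattern $\pi$. By (F1), every kink of $\rho_\kappa$ is a concave kink. No residual of $v_\xi$ can lie at such a kink, since adding a small constant of one sign or the other to $f$ would then lower the criterion. Hence $\nabla F_{pq,\pi}(v_\xi)=\xi$.

For a pattern with singular Hessian, this equation confines $\xi$ to a proper affine subspace. Let $\xi\to0$ outside these finitely many subspaces. Along a subsequence, $\pi$ is fixed and $v_\xi$ converges. The limit minimizes $F_{pq}$, is compatible with $\pi$, and solves the nonsingular system $\nabla F_{pq,\pi}=0$. The pattern $\pi$ is listed, so Step 3 finds this limit. Taking the best anchor pair proves exactness.

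*The list is short.* Fix $p,q,\lambda_0,\kappa_0$, and condition on $y_p$ and $y_q$. After subtraction of the anchor line, the other responses are independent Gaussians with variance $\sigma^2$.

Let $Xv=(f(x_i))_{i\ne p,q}$ and $K=XQ^{-1}X^T$. Then
$$G_{K,\kappa_0}(u)=\min\{F_{pq}(v):Xv=u\},$$
and (7) gives $\|K\|\le\operatorname{tr}K\le16M^3$. Since $F_{\rm grid}\le\min F_{pq}+Lh$, every listed pattern nearly fits a $3Lh$-optimal vector. By Lemma 2, the expected number of listed patterns is at most $\exp(CM^{10}\sqrt h)=e^C$.

There are at most $M^C$ choices of $(p,q,\lambda_0,\kappa_0)$. Each shortest path problem has size at most $M^C$. Every partial assignment that passes its test extends to a listed pattern, so the search performs $O(nB)$ tests per listed pattern. Step 3 solves one linear system per listed triple. This proves (ii).

For (i), take any global minimizer. If its unflagged observations include two different design values, it minimizes $F_{pq}$ for such a pair. Its outlier set is then determined by a listed triple: use the compatible pattern that assigns $[-1,1]$ to every unflagged observation. Otherwise the unflagged observations share one design value and have responses in an interval. This leaves at most $n^2+1$ further sets. ∎

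### 6.3 Proof of Theorem 2

Let $w_1,\dots,w_N$ be positive integers with sum $W$. We construct data, of size polynomial in $N$ and $\log W$, and a number $\tau>0$ with the following property.

(∗) For each integer $\eta\in[0,W]$ and $\kappa=1-\tau\eta$, the outlier set of every global minimizer reveals a sign vector $s$ that minimizes $|\sum_\nu s_\nu(w_\nu+\eta)|$.

*Construction.* Let $D$ be a large even integer and put $m=(N+1)D$. We work on $[0,2m]$ with smoothing parameter $\lambda_0=10/51$, and rescale at the end. Let $r=51m$ and $\tau=c_0/(mNW)$, where $c_0\le1/40$ is a small rational constant. The responses are as follows.

- At each of $3,5,\dots,2m-3$, place the two responses $\pm3$.
- At $2\nu D$, for $1\le\nu\le N$, place $r$ copies of the pair $\pm(1+\tau w_\nu)$.
- At every other even point, place $r$ responses equal to zero.

Put $b_{\nu D}=\tau(w_\nu+\eta)$, and $b_j=0$ for all other $j$. Then $\kappa\ge0.975$ and $b_j\le0.05$.

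We measure each point's loss relative to its value at $f=0$. At an odd point with fitted value $u$, the relative loss is at least $-10$. It is also at least $-(20/17)u^2=-6\lambda_0u^2$, with equality for $|u|\le1/2$. This follows because $\rho_\kappa$ is continuously differentiable with $\rho_\kappa''\ge-20/17$, and equality holds on $[2.5,3.5]$.

At the even point $2j$, the formula for $\rho$ gives relative loss $r(|u|-b_j)_+^2$ when $|u|\le1/2$, and at least $r/5$ otherwise. Since $r/5>10m$, every global minimizer has $|u_j|\le1/2$, where $u_j=f(2j)$.

Put $k=r/\lambda_0$ and
$$\Psi(f)=\int f''^2-6\sum_{j=1}^{m-2}f(2j+1)^2+k\sum_{j=0}^m(|u_j|-b_j)_+^2.$$
Then $F(f)-F(0)\ge\lambda_0\Psi(f)$ whenever all $|u_j|\le1/2$. Equality holds if $|f|\le1/2$ at all design points. We check below that $\Psi$ has a minimizer with this last property. It follows that every global minimizer of $F$ minimizes $\Psi$.

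*Eliminating the odd points.* Write $\theta_j=f'(2j)$. On $[2j,2j+2]$, the Hermite cubic has the energy given by (3) with $d_j=2$. Its midpoint value is
$$v_0=(u_j+u_{j+1})/2-(\theta_{j+1}-\theta_j)/4.$$
Moving the midpoint by $w$ costs at best an extra $24w^2$, and $\min_w\{24w^2-6(v_0+w)^2\}=-8v_0^2$. For $1\le j\le m-2$, this cell's minimal contribution to the first two terms of $\Psi$ is therefore
$$\tfrac32\xi_j^2-\tfrac83(u_{j+1}-u_j)^2-2(u_j+u_{j+1})^2+4(u_{j+1}\theta_{j+1}-u_j\theta_j),$$
where $\xi_j=\theta_j+\theta_{j+1}-\tfrac53(u_{j+1}-u_j)$.

The last term telescopes to $4u_{m-1}\theta_{m-1}-4u_1\theta_1$. After minimizing over $\theta_0$ and $\theta_m$, the two end cells contribute
$$\tfrac32\{\theta_1-(u_1-u_0)/2\}^2\quad\text{and}\quad\tfrac32\{\theta_{m-1}-(u_m-u_{m-1})/2\}^2.$$
Complete the squares by setting
$$\xi_0=\theta_1-\tfrac12(u_1-u_0)-\tfrac43u_1,\qquad \xi_{m-1}=\theta_{m-1}-\tfrac12(u_m-u_{m-1})+\tfrac43u_{m-1}.$$
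The total becomes $\frac32\sum_{j=0}^{m-1}\xi_j^2-u^TAu$. Here $A$ is symmetric and tridiagonal with bounded entries, and its rows $2,\dots,m-2$ have nonzero entries $(-\frac23,\frac{28}3,-\frac23)$.

As the slopes vary, $\xi$ ranges over the hyperplane $\sum_j(-1)^j\xi_j=\ell^Tu$. The vector $\ell$ has bounded entries, and $\ell_j=(-1)^j10/3$ for $2\le j\le m-2$. Minimizing over the slopes leaves $\frac3{2m}(\ell^Tu)^2-u^TAu$.

*Reduction to signs.* Write $(|u_j|-b_j)_+^2=\min_{|z_j|\le b_j}(u_j-z_j)^2$. For large $m$, the absolute row sums of $A/k$ are at most $1/2$. Put $T=(I-A/k)^{-1}$ and $g=T\ell$. The Sherman–Morrison formula gives
$$\min_u\Big\{\tfrac3{2m}(\ell^Tu)^2-u^TAu+k|u-z|^2\Big\}=c_1(g^Tz)^2-z^TATz, \tag{8}$$
where
$$c_1=\tfrac3{2m}\big\{1+\tfrac3{2mk}\ell^TT\ell\big\}^{-1}\in\big[\tfrac1m,\tfrac3{2m}\big].$$
The minimizing $u$ satisfies $|u|\le2|z|\le4c_0/m$. The optimal $\xi_j$ are $O(|u|)$, so the optimal slopes and midpoint values are $O(m|u|)$. For small $c_0$, all fitted values are thus at most $1/2$ in modulus, as promised.

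Only the coordinates $j=\nu D$ of $z$ are free. At these coordinates, the Neumann series for $T$ gives
$$g_j=g_*+O(2^{-D}),\qquad g_*=\tfrac{10}3\{1-32/(3k)\}^{-1}.$$
It also gives $(AT)_{jj}=28/3+O(1/m)$, and $(AT)_{jj'}=O(2^{-D})$ for distinct free coordinates. For large $m$, (8) is therefore strictly concave in each free coordinate.

Consequently, at a minimizer, $z_{\nu D}=s_\nu b_{\nu D}$ for a sign $s_\nu$, and the partial derivative of (8) there is nonzero. That derivative is $2k(z_{\nu D}-u_{\nu D})$, and $z_{\nu D}$ is the projection of $u_{\nu D}$ onto its interval. Hence $s_\nu u_{\nu D}>b_{\nu D}$. At the point $2\nu D$, exactly the responses of sign $-s_\nu$ are flagged, so the outlier set reveals $s$.

Up to a term independent of $s$, the value of (8) at such a vertex is
$$\tau^2\Big[c_1g_*^2\Big\{\sum_\nu s_\nu(w_\nu+\eta)\Big\}^2+O(2^{-D}N^2W^2)\Big].$$
The square is an integer, and $c_1g_*^2\ge9/m$. Choose $D=O(1+\log(NW))$ so that the error is less than $1/m$. This proves (∗).

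*Conclusion.* Rescaling to $[0,1]$ replaces $\lambda_0$ by $\lambda_0/(2m)^3$. Repeating every observation equally often, and multiplying $\lambda$ by the same factor, leaves the minimizers unchanged. Take the least factor for which $\lambda\ge n^{1/5}$. It is polynomial in $m$, and it gives $\lambda\le2n^{1/5}$.

With $\eta=0$, property (∗) decides PARTITION. This proves (ii).

For (i), let $N$ be odd and $w_\nu=2^\nu$. For each $s$ with $\sum_\nu s_\nu=1$ and $s_N=-1$, the integer $\eta_s=-\sum_\nu s_\nu2^\nu$ lies in $[0,W]$. It satisfies $\sum_\nu s_\nu(w_\nu+\eta_s)=0$. These $\binom{N-1}{(N+1)/2}$ integers are distinct.

By (∗), the sign vector revealed at each $\eta_s$ also has zero sum there. Since $N$ is odd, no sign vector has zero sum at two values of $\eta$. The corresponding outlier sets are therefore distinct. As $n$ is polynomial in $N$, (i) follows. ∎

### 6.4 Proof of Theorem 3

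Fix an observation $i$ and a break point $b$. Put $k_j=\mathcal K(x_j,x_i)$, so that $k_i=1$ and $|k_j|\le1$. Write $s=y_i$ and $y^\circ=y-sk$. Given $y^\circ$, the variable $s$ is Gaussian with standard deviation $\sigma/|k|\ge\sigma/\sqrt n$. We condition on $y^\circ$.

Every $f\in\mathcal H$ decomposes orthogonally as $(s-w)\mathcal K(\cdot,x_i)+g$, where $g(x_i)=0$ and $w$ is the $i$th residual. Minimizing (5) over $g$ leaves $\lambda(s-w)^2+\phi(w,\kappa)$, where
$$\phi(w,\kappa)=\inf_g\Big[\lambda\|g\|_{\mathcal H}^2+\sum_j\rho_\kappa\{y_j^\circ+wk_j-g(x_j)\}\Big].$$
The function $\phi$ does not depend on $s$. Infima preserve (F2) and (F3). Hence $\phi$ is $Cn\bar\kappa$-Lipschitz, and its second differences are at most $Cn|\zeta|^2$.

Let $\Phi(\cdot,\kappa)$ be the convex envelope of $\lambda w^2+\phi(w,\kappa)$. Then
$$\Phi(w,\kappa)=\lambda w^2+\inf_\xi E\{\lambda\xi^2+\phi(w+\xi,\kappa)\},$$
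where $\xi$ runs over finitely supported random variables with mean zero. Put $\Lambda=\lambda+n$. The display shows that $\Phi$ is continuous, with second differences at most $C\Lambda|\zeta|^2$. It also shows that $\psi(\kappa)=\Phi(b\kappa,\kappa)$ is $C\Lambda\bar\kappa$-Lipschitz.

Being convex in $w$ with this bound on its second differences, $\Phi$ is differentiable in $w$. Define
$$s^*(\kappa)=\partial_w\Phi(b\kappa,\kappa)/(2\lambda).$$
This function is continuous, because derivatives of convergent convex functions converge when the limit is differentiable.

The $i$th residual $w$ of any global minimizer satisfies $\partial_w\Phi(w,\kappa)=2\lambda s$. Therefore
$$s>s^*(\kappa)\ \Rightarrow\ w>b\kappa,\qquad s<s^*(\kappa)\ \Rightarrow\ w<b\kappa. \tag{9}$$

We now bound the total variation of $s^*$. Take a uniform grid $0<\kappa_0<\dots<\kappa_{2l}=\bar\kappa$ with step $h$. Apply the second difference bound at $(b\kappa_j,\kappa_j)$ in the direction $(bh\pm h,h)$. Bound the two outer values from below by their tangents at $w=b\kappa_{j+1}$ and $w=b\kappa_{j-1}$. This gives
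$$2\lambda|s^*(\kappa_{j+1})-s^*(\kappa_{j-1})|\le C\Lambda h-\frac{\psi(\kappa_{j+1})-2\psi(\kappa_j)+\psi(\kappa_{j-1})}h.$$
Sum over $1\le j<2l$. The second differences telescope, so the right sides total at most $C\Lambda\bar\kappa$. On the left, keep only the odd $j$. Letting $h\to0$ and then $\kappa_0\to0$, we find that $s^*$ has total variation at most $C\Lambda\bar\kappa/\lambda$ on $(0,\bar\kappa]$.

By Banach's indicatrix theorem, the total variation of a continuous function equals the integral over levels of the number of times each level is attained. The conditional density of $s$ is at most $\sqrt n/\sigma$. Hence
$$E\,\#\{\kappa\in(0,\bar\kappa]:s^*(\kappa)=s\}\le C\sqrt n\,(1+n/\lambda)\,\bar\kappa/\sigma.$$
Declare these values of $\kappa$, for all $nB$ pairs $(i,b)$, to be the knots. Their expected number is as claimed.

On an interval free of knots, (9) and continuity show that all global minimizers have one fixed pattern, with no residual at a break point. Each is thus a local minimizer of that pattern's quadratic on the span of the functions $\mathcal K(\cdot,x_j)$.

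If the Hessian were singular, the quadratic would be constant on a line through the minimizer. Since (5) is coercive, following this line would lead to a global minimizer with a residual at a break point, which is impossible. So the minimizer is unique. The Hessian is free of $\kappa$ and the linear term is affine in $\kappa$, so the minimizer is affine in $\kappa$. ∎

### 6.5 Proof of Theorem 4

The fitted values of a global minimizer of (5) minimize $G_{K_\omega,\kappa}$. Let $u$ be such a vector, and put $h=M^{-10}$. Round $(\omega,\kappa)$ within distance $h$ to
$$(\omega_0,\kappa_0)\in\{h,2h,\dots,1\}^d\times\{h,2h,\dots,M\}.$$
The matrix $K'=K_{\omega_0}+MhI$ satisfies $K_\omega\preceq K'\preceq K_\omega+2MhI$. By (F2) and (6),
$$G_{K',\kappa_0}(u)\le\min G_{K_\omega,\kappa}+CnMh,\qquad \min G_{K',\kappa_0}\ge\min G_{K_\omega,\kappa}-CnM^3h.$$
Thus $u$ is $CM^4h$-optimal at $(K',\kappa_0)$. Every pattern compatible with $u$ at $\kappa$ nearly fits it at $\kappa_0$, and one such pattern determines its outlier set.

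By Lemma 2, each grid point contributes at most $\exp(CM^5\sqrt h)=e^C$ patterns in expectation. There are $M^{10d+11}$ grid points. ∎

## References

Beier, R. and Vöcking, B. (2006), "Typical properties of winners and losers in discrete optimization," *SIAM Journal on Computing*, 35, 855–881.

Bhathena, A., Fattahi, S., Gómez, A., and Küçükyavuz, S. (2024), "A parametric approach for solving convex quadratic optimization with indicators over trees," arXiv:2404.08178.

Bhathena, A., Fattahi, S., Gómez, A., and Küçükyavuz, S. (2026), "Solving convex quadratic optimization with indicators over structured graphs," arXiv:2603.02103.

Chen, Y., Ge, D., Wang, M., Wang, Z., Ye, Y., and Yin, H. (2017), "Strong NP-hardness for sparse optimization with concave penalty functions," *ICML*.

Del Pia, A. and Khajavirad, A. (2026), "Treewidth and the complexity of box-constrained quadratic programs," arXiv:2609.35595.

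Efron, B., Hastie, T., Johnstone, I., and Tibshirani, R. (2004), "Least angle regression," *The Annals of Statistics*, 32, 407–499.

Fan, J. and Li, R. (2001), "Variable selection via nonconcave penalized likelihood and its oracle properties," *Journal of the American Statistical Association*, 96, 1348–1360.

Fattahi, S. and Gómez, A. (2026), "Probabilistically exact convexification of mixed-integer quadratic optimization with indicators," arXiv:2611.15492.

Gómez, A., Han, S., and Lozano, L. (2024), "Real-time solution of quadratic optimization problems with banded matrices and indicator variables," arXiv:2405.03051.

Kong, D., Bondell, H., and Shen, W. (2018), "Outlier detection and robust estimation in nonparametric regression," *AISTATS*, PMLR 84.

Li, Y. and Singer, Y. (2018), "The well tempered Lasso," arXiv:1806.03190.

Liu, H., Yao, T., and Li, R. (2016), "Global solutions to folded concave penalized nonconvex learning," *The Annals of Statistics*, 44, 629–659.

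Mairal, J. and Yu, B. (2012), "Complexity analysis of the Lasso regularization path," *ICML*.

Mateos, G. and Giannakis, G. B. (2012), "Robust nonparametric regression via sparsity control with application to load curve data cleansing," *IEEE Transactions on Signal Processing*, 60, 1571–1584.

Pajor, A. (1985), *Sous-espaces $\ell_1^n$ des espaces de Banach*, Paris: Hermann.

Röglin, H. and Teng, S.-H. (2009), "Smoothed analysis of multiobjective optimization," *FOCS*.

Sahni, S. (1974), "Computationally related problems," *SIAM Journal on Computing*, 3, 262–279.

She, Y. and Owen, A. B. (2011), "Outlier detection using nonconvex penalized regression," *Journal of the American Statistical Association*, 106, 626–639.

Spielman, D. A. and Teng, S.-H. (2004), "Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time," *Journal of the ACM*, 51, 385–463.

Zhang, C.-H. (2010), "Nearly unbiased variable selection under minimax concave penalty," *The Annals of Statistics*, 38, 894–942.
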